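\documentclass{article}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Eerr}{\mathcal{E}_{\mathsf{err}}}
\newcommand{\xtest}{\bm{x}_{\mathsf{test}}}
\newcommand{\vone}{\bm{1}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vht}{\widetilde{\bm{h}}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mC}{\bm{C}}
\newcommand{\mG}{\bm{G}}
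\newcommand{\mI}{\bm{I}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\mU}{\bm{U}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mY}{\bm{Y}}
\newcommand{\mZ}{\bm{Z}}
\newcommand{\mLam}{\bm{\Lambda}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of the Generalization Threshold for Multiclass
Classification with Overparameterized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{wu2023precise}, which
determines when minimum-norm interpolation generalizes for multiclass
classification in the Gaussian bi-level model. A single approximation of the
learned classifier gives both generalization and the strong converse, whether
or not the corresponding regression problem is solvable. It also sharpens the
converse: above the threshold, the accuracy with $k$ classes is $(1+o(1))/k$.

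The key is that the Gram matrix of the unfavored features only needs to be
understood on the span of the favored features and the labels. On that small
subspace its inverse is so flat that Cauchy--Schwarz suffices, and no
Hanson--Wright inequality is needed.
\end{abstract}

\section{Introduction}
This paper revisits a question raised by \citet{subramanian2022}: how quickly
may the number of classes grow with the sample size before an interpolating
linear classifier stops generalizing? They worked in the bi-level model of
\citet{muthukumar2021}, where a few high-variance Gaussian features are
accompanied by many low-variance ones, and conjectured an exact threshold.

\citet{wu2023precise} proved the conjecture. They estimate the learned
coefficients using a new Hanson--Wright inequality for sparse bilinear forms,
restoring the independence it requires through repeated use of the Woodbury
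formula. To show that the error tends to $1$, they also compute the
correlations between competing scores, and then apply Slepian's lemma, bounds
on orthant probabilities, and anticoncentration for Gaussian maxima. We show
that a much smaller argument is enough.

\subsection*{Our contributions}
We prove the full theorem, with a polynomial rate on each side of the
threshold (Theorem~\ref{thm:main}). Apart from elementary facts about
Gaussians, the proof quotes only two textbook results: Bernstein's inequality
and the bound on the extreme singular values of a Gaussian matrix. There are
two sources of savings.

First, we restrict the inverse unfavored Gram matrix to one subspace
containing both the favored features and the labels. Our bound is uniform on
this subspace, so the dependence of the labels on the features causes no
trouble. A few lines of linear algebra then show that the favored coefficients
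are, up to scale and a small error, class averages.

Second, above the threshold the prediction is decided by a Gaussian vector
that is independent of the true label. Such a prediction is correct with
probability $1/k$, whatever the correlations between the scores. It only
remains to rule out near-ties, and the lemma that does so also finishes the
proof below the threshold.

\subsection{Brief treatment of related work}
Benign interpolation in linear regression was analyzed by
\citet{bartlett2020} and \citet{muthukumar2020}. The language of survival and
contamination comes from the latter paper and its sequel on binary
classification \citep{muthukumar2021}. \citet{wang2021} treated a fixed number
of classes. For a growing number, \citet{subramanian2022} proved
generalization in part of the conjectured region and \citet{wu2023lower} gave
a partial converse, before the full solution of \citet{wu2023precise}.
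Building on that solution, \citet{wu2024weak} refined the error rate in the
regime where regression fails. We know of no other proof of the full theorem.

Our linear algebra rests on the known principle that many weak features act as
a ridge penalty on the strong ones \citep{kobak2020,zhou2020,tsigler2023}. The
closest work in method is that of \citet{mcrae2022}, who obtain simple upper
bounds for regression and binary classification by replacing the Gram matrices
of both blocks with multiples of the identity. We do the same, but the
converse needs a more accurate replacement. It comes from the classical fact
that a principal block of an inverse Wishart matrix is again inverse Wishart
\citep[Theorem~3.2.11]{muirhead1982}, whose short proof we include.

The lemma on near-ties is also of a known kind. \citet{subramanian2022}
bounded the margin for independent coordinates, and dependent coordinates are
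studied by \citet{chernozhukov2015}, \citet{belloni2024}, and the preprint
\citet{clusters}. Our proof is the shifting argument used for ``report noisy
max'' in differential privacy \citep[Section~3.3]{dwork2014}. What we
contribute is the way these ingredients are combined.

\section{Problem setup}\label{sec:setup}
We use the model of \citet{subramanian2022} and \citet{wu2023precise}. The
training points $\vx_1,\dots,\vx_n$ and the test point $\xtest$ are
independent samples from $N(0,\mI_d)$. The training points are the rows of
$\mX\in\RR^{n\times d}$, whose columns we call $\vz_1,\dots,\vz_d$. Square
brackets index the entries of a vector.

\begin{assumption}[1-sparse noiseless model]\label{as:labels}
The label of a point $\vx$ is $\argmax_{m\in[k]}\vx[m]$. We write $\ell_i$ for
the label of $\vx_i$ and $\ell$ for that of $\xtest$.
\end{assumption}

\begin{definition}[Bi-level ensemble]\label{def:bilevel}
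Fix $0\le t<r<1<p$, a number $0<q<p-r$, and a positive integer $c_k$. Let
\[
d=\lfloor n^p\rfloor,\qquad s=\lfloor n^r\rfloor,\qquad
k=c_k\lfloor n^t\rfloor,\qquad
\lambda_F=\frac{n^{-q}d}{s},\qquad
\lambda_U=\frac{(1-n^{-q})d}{d-s}.
\]
The diagonal matrix $\mLam\in\RR^{d\times d}$ has entry $\lambda_F$ on the
first $s$ (favored) coordinates and $\lambda_U$ on the other $d-s$ (unfavored)
coordinates. The learner sees each point $\vx$ as $\vx^w=\mLam^{1/2}\vx$.
\end{definition}

Let $\vy_m\in\{0,1\}^n$ be the indicator of $\{i:\ell_i=m\}$, let
$\mY=[\vy_1\ \cdots\ \vy_k]$, and let $\mA=\mX\mLam\mX^\top$. Minimum-norm
interpolation (MNI) of the centered labels produces the coefficients and the
prediction
\begin{equation}\label{eq:mni}
\widehat{\bm f}_m=\mLam^{1/2}\mX^\top\mA^{-1}\bigl(\vy_m-\tfrac1k\vone\bigr),
\qquad
\hat\ell=\argmax_{m\in[k]}\ \langle\widehat{\bm f}_m,\xtest^w\rangle .
\end{equation}
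The misclassification event is $\Eerr=\{\hat\ell\ne\ell\}$. Its probability is
taken over both the training data and the test point.

\section{Main results}
The threshold for the number of classes is
\[
\tau\triangleq\min\bigl\{1-r,\ p+1-2\max\{1,q+r\}\bigr\}.
\]

\begin{theorem}[Generalization for the bi-level model]\label{thm:main}
Under Assumption~\ref{as:labels} and Definition~\ref{def:bilevel}, suppose
$t\neq\tau$, and fix $0<\epsilon<\frac12\min\{|t-\tau|,\,r-t,\,1-r,\,p-1\}$.
Then, as $n\to\infty$,
\[
\Pr[\Eerr]=
\begin{cases}
O(n^{-\epsilon}), & \text{if } t<\tau,\\[3pt]
1-\dfrac{1+O(n^{-\epsilon})}{k}, & \text{if } t>\tau.
\end{cases}
\]
\end{theorem}

This implies the following two earlier results. Neither is used in our proof.

\begin{theorem}[{\citealp[Theorem~3.2]{wu2023precise}}]\label{thm:old}
In the same model, $\Pr[\Eerr]\to0$ if $t<\tau$, and $\Pr[\Eerr]\to1$ if
$t>\tau$ and $t>0$.
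\end{theorem}

\begin{theorem}[{\citealp[Theorem~3.1, multiclass converse]{wu2024weak}}]
In the same model, if $q+r>1$ and $t>\tau$, then $\Pr[\Eerr]=1-\Theta(1/k)$.
\end{theorem}

The condition $t>0$ does not appear in the original statement of
Theorem~\ref{thm:old}, but the original proof uses it, and it cannot be
dropped. For example, $(p,q,r,t)=(2,1.1,0.5,0)$ has $\tau=-0.2<t$ and a fixed
number $c_k$ of classes. Theorem~\ref{thm:main} covers this case too, and the
limiting error is $1-1/c_k$.

The two terms in $\tau$ correspond to two sources of noise. Noise from the
favored features overtakes the signal when $t>1-r$, and noise from the
unfavored features does so when $t>p+1-2\max\{1,q+r\}$. Our proof only uses
their total variance, so it never has to ask which is larger, or how $q+r$
compares with $1$.

\section{Technical overview}\label{sec:overview}
This section defines the objects in the proof and states the four facts we
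need about them. Complete proofs are in the appendices.

The theorem is trivial for $k=1$, so assume $k\ge2$. Put $L=\log n$. An event
holds \emph{with overwhelming probability} (w.o.p.) if it fails with
probability $n^{-\omega(1)}$. Norms are Euclidean or spectral, and the
constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on
$p,q,r,t,c_k,\epsilon$.

Split $\mX=[\mZ\ \ \mU]$ into favored and unfavored columns, and split
$\mZ=[\mZ_1\ \ \mZ_2]$ into the $k$ label-defining columns and the other
$s-k$. The blocks $\mZ_1,\mZ_2,\mU$ are independent, and $\mY$ is a function
of $\mZ_1$. Write $\mU^+=\mU^\top(\mU\mU^\top)^{-1}$. Define the deterministic
scalars
\[
\nu=d-n+k,\qquad
\kappa=\frac{\nu\lambda_U}{\lambda_F}\asymp n^{q+r},\qquad
\rho=\frac{k(\kappa+n)}{n}.
\]
Here $\kappa$ will be the effective ridge penalty, and $\rho$ undoes the
resulting shrinkage. The centering in \eqref{eq:mni} shifts all $k$ scores
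equally, so
\begin{equation}\label{eq:h}
\hat\ell=\argmax_{m\in[k]}\ \langle\vh_m,\xtest\rangle,
\qquad\text{where}\qquad
\vh_m\triangleq\rho\,\mLam\mX^\top\mA^{-1}\vy_m .
\end{equation}
On this scale, the survival $b$ and the contamination $\sigma>0$ will be given
by
\begin{equation}\label{eq:scales}
b\triangleq\frac{k}{k-1}\,\EE\max_{m\in[k]}\xtest[m],
\qquad\qquad
\sigma^2\triangleq
\underbrace{\frac{sk}{n}}_{\text{favored}}
+\underbrace{\frac{k(\kappa+n)^2}{n\nu}}_{\text{unfavored}}
\ \asymp\ n^{t-\tau}.
\end{equation}
Indeed, the two terms have exponents $t-(1-r)$ and $t-(p+1-2\max\{1,q+r\})$.
The expected maximum lies between $1/\sqrt\pi$ (its value for $k=2$) and
$\sqrt{2\log k}$, so $\frac12\le b\le L$ for large $n$. All relative errors
will be controlled by the gaps in the chain $k\ll s\ll n\ll d$, through the
polynomially small quantity
\[
\eta\triangleq L^2\sqrt{k/s}+\sqrt{s/n}+\sqrt{n/d}.
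\]
We will show that, up to a common shift and a small error, the score of class
$m$ is $b\,\xtest[m]$ plus Gaussian noise of size $\sigma$ that is independent
of $\ell$.

\paragraph{Correct classification:}
If $t<\tau$, then $\sigma$ is polynomially small. The class with the largest
$\xtest[m]$ wins, and this is the true class.

\paragraph{Misclassification:}
If $t>\tau$, then $\sigma$ is polynomially large. The class with the largest
noise wins, and this is the true class with probability $1/k$.

\subsection{Reducing interpolation to averaging}
We compare $\vh_m$ with
\[
\vht_m\triangleq
\begin{bmatrix}\frac kn\mZ^\top\vy_m\\[2pt] \rho\,\mU^+\vy_m\end{bmatrix}
\in\RR^d .
\]
The top block is essentially the average of the favored features over class
$m$. The bottom block interpolates $\rho\vy_m$ using the unfavored features
alone.

\begin{proposition}[Reduction to averaging]\label{prop:reduction}
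W.o.p., $\norm{\vh_m-\vht_m}\lesssim\eta\,(\sigma+\norm{\vht_m})$ for all
$m\in[k]$.
\end{proposition}

The proof replaces $\nu(\mU\mU^\top)^{-1}$ by the identity. On all of $\RR^n$
this replacement has relative error of order $\sqrt{n/d}$. That would lead to
an error term $\sqrt{nk/d}$, which can be as large as $\sigma$ when
$q+r\le1$. However, we only need the replacement on the span of the columns of
$\mZ$ and $\mY$, and there the relative error is $O(\sqrt{s/d})$
(Lemma~\ref{lem:flat}).

\subsection{Bounding the survival and the contamination}
The first $k$ entries of $\vht_m$ are sums of independent random variables.
The other $d-k$ entries form the $m$th column of
\[
\mC\triangleq
\begin{bmatrix}\frac kn\mZ_2^\top\mY\\[2pt] \rho\,\mU^+\mY\end{bmatrix}
\in\RR^{(d-k)\times k},
\]
in which the labels meet only features that are independent of them. Both
parts are easy to analyze. Let $\ve_m$ be the $m$th standard basis vector of
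$\RR^k$.

\begin{proposition}[Survival]\label{prop:survival}
W.o.p., $\norm{\frac kn\mZ_1^\top\vy_m-b(\ve_m-\frac1k\vone)}
\lesssim\eta\sigma$ for all $m\in[k]$.
\end{proposition}

\begin{proposition}[Contamination]\label{prop:contamination}
W.o.p., all $k$ singular values of $\mC$ are $(1+o(1))\sigma$.
\end{proposition}

\subsection{Completing the proof sketch}
A small perturbation can change the winning class only if there is a near-tie.
For $\vw\in\RR^k$, let
\[
T_\delta(\vw)\triangleq
\Bigl\{m\in[k]:\vw[m]\ge\max_{j\in[k]}\vw[j]-\delta\Bigr\}.
\]
If each entry of $\vw$ is perturbed by at most $\delta/2$, then every
maximizer of the perturbed vector lies in $T_\delta(\vw)$.

\begin{lemma}[Near-ties are rare]\label{lem:ties}
Let $\vw\sim N(0,\bm\Sigma)$ with $\bm\Sigma\succeq\mI_k$, and let
$0<\delta\le1\le L$. Then
\[
\EE|T_\delta(\vw)|\le e^{\delta L}+ke^{-(L-1)^2/2}.
\]
\end{lemma}

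We apply this lemma to the label-defining test features when $t<\tau$, and to
the noise when $t>\tau$.

\section{Discussion}
The proof also explains why MNI can lose to the non-interpolating rule
$\widehat{\bm f}_m=\sum_{i:\ell_i=m}\vx_i^w$, whose threshold
\citet{wu2023precise} derived heuristically. After multiplication by
$k/(n\lambda_F)$, the scores of this rule are exactly
$\langle\vht_m,\xtest\rangle$ with $\rho\,\mU^+$ replaced by
$\frac{k\kappa}{n\nu}\mU^\top$. Treating $\mU$ like $\mZ_2$ in
Appendix~\ref{app:contamination} gives Proposition~\ref{prop:contamination}
with $\kappa^2$ in place of $(\kappa+n)^2$ in \eqref{eq:scales}. The argument
of Appendix~\ref{app:main} is unchanged, so Theorem~\ref{thm:main} holds for
this rule with $\tau$ replaced by $\min\{1-r,\ p+1-2(q+r)\}$. The two
classifiers thus extract the same signal, but interpolation inflates the
unfavored noise by a factor $1+n/\kappa$.

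Our argument relies on the rotation invariance of Gaussian features, whereas
the sparse Hanson--Wright inequality of \citet{wu2023precise} addresses
general subgaussian vectors. Like Theorem~\ref{thm:old}, our theorem makes no
claim at $t=\tau$.

\appendix

\section{Preliminaries and notation}
We keep the notation of Section~\ref{sec:overview} and take $n$ large, so that
$k<s$ and $s+k<n<d-s$. Note that $\nu\asymp d$, and that $L^2=o(s)$ because
$r>0$. A centered Gaussian variable exceeds $L$ standard deviations in
absolute value with probability at most $2e^{-L^2/2}=n^{-\omega(1)}$. We take
union bounds over polynomially many events of such probability without
comment.

We first deduce the theorem from the four statements of
Section~\ref{sec:overview}. Appendix~\ref{app:tools} collects the tools, and
Appendices~\ref{app:reduction}--\ref{app:ties} prove the four statements in
order.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
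Since $k\le n$, events of probability $n^{-\omega(1)}$ do not affect either
claim. We may therefore condition on training data for which
Propositions~\ref{prop:reduction}--\ref{prop:contamination} hold. The last two
give $\norm{\vht_m}\lesssim b+\sigma$, and hence
\[
\vh_m=\begin{bmatrix}b(\ve_m-\frac1k\vone)\\[2pt] \mC\ve_m\end{bmatrix}
+\bm\xi_m,
\qquad \norm{\bm\xi_m}\lesssim\eta(b+\sigma).
\]
Write $\xtest=(\vx',\vx'')$ with $\vx'\in\RR^k$, and set
$\vw=\frac2\sigma\mC^\top\vx''$. Then $\vw$ is a centered Gaussian vector,
independent of $\vx'$, and the eigenvalues of its covariance are $4+o(1)$. So
Lemma~\ref{lem:ties} applies to both $\vx'$ and $\vw$. After dropping a term
common to all classes from \eqref{eq:h}, we see that $\hat\ell$ maximizes
\begin{equation}\label{eq:score}
b\,\vx'[m]+\tfrac\sigma2\,\vw[m]+\langle\bm\xi_m,\xtest\rangle .
\end{equation}
W.o.p.\ these three terms are $O(bL)$, $O(\sigma L)$ and
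$O(\eta(b+\sigma)L)$ respectively, for all $m$.

\paragraph{Correct classification ($t<\tau$):}
Divide \eqref{eq:score} by $b\ge\frac12$. W.o.p.\
$\hat\ell\in T\triangleq T_\delta(\vx')$, for a deterministic
$\delta\lesssim(\sigma+\eta)L$. By \eqref{eq:scales} and the choice of
$\epsilon$, we have $\delta L=O(n^{-\epsilon})$, so Lemma~\ref{lem:ties} gives
$\EE|T|=1+O(n^{-\epsilon})$. The true label always lies in $T$. Therefore
\[
\Pr[\hat\ell\ne\ell]\le\Pr[|T|>1]+n^{-\omega(1)}
\le\EE|T|-1+n^{-\omega(1)}=O(n^{-\epsilon}).
\]

\paragraph{Misclassification ($t>\tau$):}
Divide \eqref{eq:score} by $\sigma/2$ and use $b\le L$. W.o.p.\
$\hat\ell\in T\triangleq T_\delta(\vw)$, for a deterministic
$\delta\lesssim(L/\sigma+\eta)L$. Again $\delta L=O(n^{-\epsilon})$, so
$\Pr[|T|>1]\le\EE|T|-1=O(n^{-\epsilon})$. The true label is uniform on $[k]$.
It is a function of $\vx'$, so it is independent of $T$. Up to additive errors
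$n^{-\omega(1)}$, it follows that
\[
\frac{\Pr[|T|=1]}{k}=\Pr[T=\{\ell\}]\ \le\ \Pr[\hat\ell=\ell]\ \le\
\Pr[\ell\in T]=\frac{\EE|T|}{k}.
\]
Both ends are $(1+O(n^{-\epsilon}))/k$. \qed

\section{Main tools}\label{app:tools}

\subsection{Concentration of class sums}
Bernstein's inequality \citep[Theorem~2.8.4]{vershynin2018} states that if $S$
is a sum of independent centered random variables, each at most $B$ in
absolute value, then for $u>0$,
\[
\Pr[|S|\ge u]\le2\exp\Bigl(-\frac{u^2/2}{\operatorname{Var}S+Bu/3}\Bigr).
\]

\begin{lemma}[Class sums]\label{lem:sums}
W.o.p., for all $j,m\in[k]$, both $\vone^\top\vy_m$ and $\vz_j^\top\vy_m$ lie
within $2L^2\sqrt{n/k}$ of their expectations. In particular, the diagonal
matrix $\mY^\top\mY$ has diagonal entries $\norm{\vy_m}^2=(1+o(1))\,n/k$.
\end{lemma}

\begin{proof}
Each quantity is an i.i.d.\ sum $\sum_iW_i\,\vy_m[i]$, with $W_i=1$ or
$W_i=\vx_i[j]$. Replace $W_i$ by $0$ whenever $|W_i|>L$. W.o.p.\ this leaves
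the sum unchanged, and it moves the expectation by at most $ne^{-L^2/2}$. The
new summands are bounded by $L$ and are nonzero with probability at most
$1/k$, so the variance of their sum is at most $L^2n/k$. Apply Bernstein's
inequality to the centered sum, with $B=2L$ and $u=L^2\sqrt{n/k}$. Since
$t<1$, we have $Bu/3\le L^2n/k$, and the failure probability is at most
$2e^{-L^2/4}$. Finally, $\norm{\vy_m}^2=\vone^\top\vy_m$ has expectation
$n/k$.
\end{proof}

\subsection{Concentration of spectrum}
Let $\mG$ be an $N\times N'$ matrix of independent standard Gaussians, with
$N'\le N$. With probability at least $1-2e^{-u^2/2}$, all its singular values
lie within $\sqrt{N'}+u$ of $\sqrt N$ \citep[Theorem~II.13]{davidson2001}.
Taking $u=L$, we find that if $N'+L^2\le N$, then w.o.p.
\begin{equation}\label{eq:wishart}
\norm{\tfrac1N\mG^\top\mG-\mI}\lesssim\frac{\sqrt{N'}+L}{\sqrt N}.
\end{equation}

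\begin{lemma}[Flatness on a small subspace]\label{lem:flat}
Let $\mM=\nu(\mU\mU^\top)^{-1}$. W.o.p., for all $\vv,\vv'$ in the span of the
columns of $\mZ$ and $\mY$,
\[
|\vv^\top(\mM-\mI)\vv'|\lesssim\sqrt{s/d}\;\norm{\vv}\norm{\vv'}.
\]
In particular,
$\norm{\mU^+\vv}^2=\vv^\top\mM\vv/\nu=(1+o(1))\norm{\vv}^2/\nu$ uniformly on
this span.
\end{lemma}

\begin{proof}
Condition on $\mZ$. This fixes $\mY$ and leaves $\mU$ standard Gaussian.
Choose an orthogonal $n\times n$ matrix $\mQ$ whose first $s+k$ rows span a
space containing the columns of $\mZ$ and $\mY$. Call this block of rows
$\mQ_1$ and the remaining block $\mQ_2$. Then $\mU_1=\mQ_1\mU$ and
$\mU_2=\mQ_2\mU$ are independent standard Gaussian matrices. The Schur
complement formula for the top left block of $(\mQ\mU\mU^\top\mQ^\top)^{-1}$
gives
\[
\mQ_1\mM\mQ_1^\top=\bigl(\tfrac1\nu\mU_1\mP\mU_1^\top\bigr)^{-1},
\qquad
\mP=\mI-\mU_2^\top(\mU_2\mU_2^\top)^{-1}\mU_2 .
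\]
The orthogonal projection $\mP$ is independent of $\mU_1$, and almost surely
has rank $(d-s)-(n-s-k)=\nu$. Hence $\mU_1\mP\mU_1^\top$ is distributed as
$\mG^\top\mG$ for a standard Gaussian $\nu\times(s+k)$ matrix $\mG$. By
\eqref{eq:wishart}, w.o.p.\ $\frac1\nu\mU_1\mP\mU_1^\top$ is within
$O(\sqrt{s/d})=o(1)$ of the identity, and therefore so is its inverse. This is
the claim, written in the basis given by the rows of $\mQ_1$.
\end{proof}

\section{Reducing interpolation to averaging}\label{app:reduction}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Work on the event where Lemmas~\ref{lem:sums} and~\ref{lem:flat} hold and
\eqref{eq:wishart} holds for $\mZ$. Then
$\norm{\mZ^\top\mZ-n\mI}\lesssim\sqrt{sn}$ and $\norm{\mZ}\lesssim\sqrt n$.

Fix $m$ and drop it from the notation. With $\bm\alpha=\rho\mA^{-1}\vy$, the
favored and unfavored blocks of $\vh$ are $\vh_F=\lambda_F\mZ^\top\bm\alpha$
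and $\vh_U=\lambda_U\mU^\top\bm\alpha$. The equation $\mA\bm\alpha=\rho\vy$
reads $\lambda_U\mU\mU^\top\bm\alpha=\rho\vy-\mZ\vh_F$. Solving it for
$\bm\alpha$ and substituting into the two blocks gives
\[
\kappa\vh_F=\mZ^\top\mM(\rho\vy-\mZ\vh_F),
\qquad
\vh_U=\mU^+(\rho\vy-\mZ\vh_F).
\]
Add $n\vh_F$ to both sides of the first equation and divide by $\kappa+n$.
Since $\rho/(\kappa+n)=k/n$, we obtain the exact identities
\begin{equation}\label{eq:identity}
\vh_F-\vht_F=\frac kn\mZ^\top(\mM-\mI)\vy
+\frac{n\mI-\mZ^\top\mM\mZ}{\kappa+n}\,\vh_F,
\qquad
\vh_U-\vht_U=-\mU^+\mZ\vh_F .
\end{equation}
Lemma~\ref{lem:flat} controls all three terms on the right:
\begin{align*}
\tfrac kn\norm{\mZ^\top(\mM-\mI)\vy}
&\lesssim\tfrac kn\sqrt{s/d}\,\sqrt n\,\sqrt{n/k}
=\sqrt{n/d}\,\sqrt{sk/n}\le\eta\sigma,\\
\norm{n\mI-\mZ^\top\mM\mZ}
&\le\norm{n\mI-\mZ^\top\mZ}+\norm{\mZ^\top(\mM-\mI)\mZ}
\lesssim\sqrt{sn}+n\sqrt{s/d}\lesssim\eta n,\\
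\norm{\mU^+\mZ\vh_F}
&\lesssim\sqrt{n/d}\,\norm{\vh_F}\le\eta\norm{\vh_F}.
\end{align*}
As $\kappa>0$, \eqref{eq:identity} now gives
\[
\norm{\vh-\vht}\lesssim\eta\bigl(\sigma+\norm{\vh}\bigr)
\le\eta\bigl(\sigma+\norm{\vht}\bigr)+\eta\norm{\vh-\vht}.
\]
Since $\eta=o(1)$, the last term can be absorbed into the left side.
\end{proof}

\section{Bounding the survival}\label{app:survival}

\begin{proof}[Proof of Proposition~\ref{prop:survival}]
Let $\gamma=\EE\max_{j\in[k]}\vx_1[j]$, so that $b=\gamma k/(k-1)$. By
symmetry among the classes, $\frac kn\EE[\vz_j^\top\vy_m]$ equals $\gamma$
when $j=m$, and takes one common value when $j\ne m$. Its sum over $m$ is
$\frac kn\EE[\vz_j^\top\vone]=0$, so that common value is $-\gamma/(k-1)$.
Thus
\[
\EE\bigl[\tfrac kn\mZ_1^\top\vy_m\bigr]=b\bigl(\ve_m-\tfrac1k\vone\bigr).
\]
By Lemma~\ref{lem:sums}, w.o.p.\ each of the $k$ entries of
$\frac kn\mZ_1^\top\vy_m$ is within $2L^2\sqrt{k/n}$ of its mean. The norm of
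the deviation is then at most
$2L^2k/\sqrt n=2L^2\sqrt{k/s}\,\sqrt{sk/n}\le2\eta\sigma$.
\end{proof}

\section{Bounding the contamination}\label{app:contamination}

\begin{proof}[Proof of Proposition~\ref{prop:contamination}]
Condition on $\mZ_1$ such that Lemma~\ref{lem:sums} holds. The matrix
$\mY(\mY^\top\mY)^{-1/2}$ is then fixed and has orthonormal columns, so
$\mZ_2^\top\mY(\mY^\top\mY)^{-1/2}$ is a standard Gaussian $(s-k)\times k$
matrix. Since $k+L^2=o(s)$, \eqref{eq:wishart} shows that w.o.p.\
$\norm{\mZ_2^\top\mY\vv}^2=(1+o(1))\,s\norm{\mY\vv}^2$ uniformly over
$\vv\in\RR^k$. Together with Lemmas~\ref{lem:flat} and~\ref{lem:sums}, this
gives
\[
\norm{\mC\vv}^2
=(1+o(1))\Bigl(\frac{k^2s}{n^2}+\frac{\rho^2}{\nu}\Bigr)\norm{\mY\vv}^2
=(1+o(1))\Bigl(\frac{k^2s}{n^2}+\frac{\rho^2}{\nu}\Bigr)\frac nk\norm{\vv}^2
=(1+o(1))\,\sigma^2\norm{\vv}^2 .\qedhere
\]
\end{proof}

\section{Bounding the number of near-ties}\label{app:ties}

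\begin{proof}[Proof of Lemma~\ref{lem:ties}]
Realize $\vw$ as $\vg+\vg'$, with $\vg\sim N(0,\mI_k)$ and
$\vg'\sim N(0,\bm\Sigma-\mI_k)$ independent. Fix $m$, and condition on $\vg'$
and on all entries of $\vg$ except $\vg[m]$. With
$\theta=\max_{j\ne m}\vw[j]-\vg'[m]$, we have $m\in T_0(\vw)$ exactly when
$\vg[m]\ge\theta$, and $m\in T_\delta(\vw)$ exactly when
$\vg[m]\ge\theta-\delta$. The standard normal density satisfies
$\varphi(z-\delta)\le e^{\delta z}\varphi(z)$. Using this bound for $z\le L$,
\[
\int_\theta^\infty\varphi(z-\delta)\,dz
\le e^{\delta L}\int_\theta^\infty\varphi(z)\,dz
+\int_L^\infty\varphi(z-\delta)\,dz .
\]
Averaging over the conditioning yields
\[
\Pr[m\in T_\delta(\vw)]\le e^{\delta L}\Pr[m\in T_0(\vw)]+e^{-(L-1)^2/2}.
\]
Sum over $m$. The covariance of $\vw$ is nonsingular, so $|T_0(\vw)|=1$ almost
surely, and the lemma follows.
\end{proof}

\end{document}
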